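# Limiting posteriors and sharp thresholds for hot spots in sparse regressions with many responses and weak effects

Claude

*Autonomous unpublished manuscript*

**Summary**

In the multiplicative model of Richardson, Bottolo and Rosenthal, $q$ sparse regressions share $n$ subjects and $p$ predictors, and each predictor has its own propensity to enter them. We determine the asymptotic posterior of the propensities when effects are so weak that any single response is indistinguishable from noise. The data are assumed to come from the model, with known hyperparameters and a bounded expected number of predictors per response. For a fixed bounded prior, $q$ on an explicit scale, and any design whose mean squared correlation vanishes, the posterior is within relative entropy $o(p)$ of that of a Gaussian linear model. This approximation contains no selection indicators and is log-concave under a truncated Gamma prior of shape above one. For sufficiently weakly correlated designs it factorises and reveals an infinite sequence of phase transitions: when $p$ lies between $n^{2r-2}$ and $n^{2r}$, with logarithmic margins, only moments of order at least $2r$ contribute. When hot spots are rare, their number takes over this role from $p$, and recovery passes from nothing to all at a value of $q$ that we identify with its constant.

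*Keywords and Phrases:* All-or-nothing threshold, eQTL, hierarchically related regressions, hot spots, posterior approximation, spherical harmonics.

## 1. INTRODUCTION

An eQTL study measures many transcripts and genetic markers on a modest number of subjects. Among its main targets are hot spots, markers that influence many transcripts. Their individual effects may be too small to detect, and the hope behind a joint analysis is that many responses can make up for few subjects. Richardson, Bottolo and Rosenthal (2011), RBR hereafter, built a model for this purpose. Predictor $j$ enters regression $k$ with probability $\omega_k\rho_j$, and is declared a hot spot when the posterior probability of $\rho_j>1$ is large. RBR proved an ergodicity theorem for their sampler and studied its output by simulation. This leaves open what the posterior looks like, how many responses it needs, and whether it can be obtained without exploring $pq$ selection indicators.

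We answer these questions for data generated by the model, with known hyperparameters and a bounded expected number of predictors per response. Let $g$ be the variance of an effect measured in standard errors. The main results concern bounded $g$, which for Gaussian effects must stay away from one, on the lower side.

- **Theorem 1** approximates the posterior by that of a $p$-dimensional Gaussian linear model. It assumes a fixed bounded prior and a design with vanishing mean squared correlation, so arbitrary local linkage disequilibrium (LD) is allowed.
- **Theorem 2** gives the limiting marginal posteriors and the exact Bayes risk when all correlations are sufficiently small.
- **Theorem 3** gives, for such designs, the sharp number of responses needed to find rare hot spots.

Theorem 4 treats stronger Gaussian effects, at the level of exponents. To see the combined picture, take Gaussian effects, a fixed bounded prior, an expected number of predictors per response of order one, and a design with i.i.d. bounded entries. Let $p=n^\alpha$, where $\alpha>0$ is not an even integer. The number of responses at which the propensities become learnable is then

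$$
p^{1+1/g+o(1)}\quad\text{if } g\ge1,\qquad\qquad \text{of order } p^2g^{-2\lceil\alpha/2\rceil}\quad\text{if } n^{-C}\le g\le g_0<1 .
$$

With weak effects, each crossing of an even power of $n$ costs a further factor of order $g^{-2}$. The reason is that the moments of a response up to order $2r-2$ consist of only about $n^{2r-2}$ numbers. When $p$ is much larger, they can be revealed to high accuracy at a negligible cost in entropy. What remains of the likelihood is nearly linear in the propensities.

## 2. BORROWING STRENGTH ACROSS RESPONSES

### 2.1. *Hot spot models*

Kendziorski *et al.* (2006) pooled transcripts while allowing at most one marker for each. Jia and Xu (2007) gave every marker its own inclusion probability. RBR added the row effects $\omega_k$, and Bottolo *et al.* (2011) developed that model further. Ruffieux *et al.* (2020) showed how sensitive hot spot inference can be to the hyperparameters when $q$ is large.

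Asymptotic theory for Bayesian multivariate regression has concentrated on the coefficients. Ning *et al.* (2020) and Shen and Deshpande (2022) obtain contraction rates. Yang *et al.* (2026) prove selection consistency for a variational posterior with shared inclusion probabilities, for fixed $q$ and under a minimum signal condition. We know of no earlier description of the posterior of the propensities when individual effects are undetectable.

### 2.2. *Common supports and the method of moments*

When all responses share $H$ active predictors, covariance methods can recover supports of size up to about $n^2$ (Pal and Vaidyanathan, 2015; Fengler *et al.*, 2021). Ramesh *et al.* (2019) find the order of the required number of responses when each has a fresh random design. Higher cumulants are known to identify more sources than covariances do (Chevalier *et al.*, 2006). Theorem 3 goes past $n^2$ for a shared design and sparse associations, with a converse that matches in the constant.

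The first informative moment also governs sample complexity in other mixture problems at low signal strength (Perry *et al.*, 2019). Transitions at powers of the dimension occur in kernel regression (Ghorbani *et al.*, 2021) and in the low-degree analysis of clustering with many unknown centres (Carpentier and Verzelen, 2026). The transitions found here constrain all procedures.

### 2.3. *Techniques*

Replacing a weak observation channel by a Gaussian one is familiar from matrix estimation (Krzakala *et al.*, 2016). Here this is done after removing a low-dimensional part of the likelihood that may be far stronger than the rest. The converse in Theorem 3 uses an area argument of the kind developed for all-or-nothing transitions (Reeves *et al.*, 2019), and its estimator uses the influence function of Catoni (2012). The exponent in Theorem 4 corresponds to the detection boundary for heteroscedastic mixtures of Cai *et al.* (2011).

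## 3. MODELLING: SPARSE REGRESSIONS WITH SHARED PROPENSITIES

### 3.1. *Likelihood*

Centring maps the data to a space of dimension $N=n-1$, which we identify with $\mathbb R^N$. The predictors $x_1,\dots,x_p$ are scaled to unit length, and

$$c_{jl}=x_j^Tx_l,\qquad c_*=\max\Big\{n^{-1/2},\ \max_{j\ne l}|c_{jl}|\Big\}.$$

Response $k$ has an active set $\gamma_k\subseteq\{1,\dots,p\}$ and satisfies

$$y_k=\sigma_k(\mu_{\gamma_k}+\epsilon_k),\qquad \mu_A=\sqrt g\,X_A(X_A^TX_A)^{-1/2}\xi_A,\qquad \epsilon_k\sim\mathcal N(0,I_N).\tag{1}$$

The entries of $\xi$ are i.i.d., symmetric and of unit variance. Both $\xi$ and the noise are drawn independently for each response. A pseudo-inverse is used if necessary, so that always $|\mu_A|^2\le g|\xi_A|^2$. Gaussian $\xi$ gives the $g$-prior of RBR.

We put a flat prior on each intercept and the prior $d\sigma/\sigma$ on each scale. The integrated likelihood is then proportional to the density of the direction $u_k=y_k/|y_k|$, whose law is free of intercept and scale. The data thus reduce to $U=(u_1,\dots,u_q)$.

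Let $\nu$ be the uniform law on the unit sphere, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Let $f_A$ be the $\nu$-density of $u_k$ given $\gamma_k=A$.

### 3.2. *Priors*

The row effects $\omega_k\ge0$ are i.i.d. with mean $\bar\omega>0$. Independently, the propensities $\rho_j\ge0$ are i.i.d. with law $\pi$, mean $\bar\rho$ and variance $v>0$. Given these, $j\in\gamma_k$ independently with probability $\omega_k\rho_j$. We consider two kinds of prior.

**(P1)** The law $\pi$ is fixed and has bounded support.

**(P2)** $\rho_j=\rho_0+\Delta\eta_j$, where $\eta_j\sim\mathrm{Bernoulli}(H/p)$, $H\to\infty$, $H/p\to0$ and $0\le\rho_0\le C\Delta$.

Given $\rho$, the directions are i.i.d. with density $f_\rho=E(f_\gamma\mid\rho)$. We write $\theta_j=\rho_j-\bar\rho$, and $\pi_U$ for the posterior of $\rho$. Expectations refer to the joint law of parameters and data, with the design fixed. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I(\cdot\,;\cdot)$.

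## 4. AN APPROXIMATE POSTERIOR

### 4.1. *Scores*

The Bayes factor $f_{\{j\}}$ for predictor $j$ alone is an even function of the correlation $x_j^Tu$. Its expansion in spherical harmonics is

$$f_{\{j\}}=1+\sum_{m\ge1}f_{j,m},\qquad f_{j,m}(u)=d_m\beta_mP_{2m}(x_j^Tu).$$

Here $P_{2m}$ is the Gegenbauer polynomial with $P_{2m}(1)=1$, $d_m\sim N^{2m}/(2m)!$ is the dimension of the harmonics of degree $2m$, and $\beta_m$ is the mean of $P_{2m}(x_j^Tu)$ under $f_{\{j\}}$. The facts about spherical harmonics used below can be found in Atkinson and Han (2012).

For integers $1\le r\le M$, define

$$\psi_j=\sum_{m=r}^Mf_{j,m},\qquad \kappa=\|\psi_j\|^2,\qquad a_j=\psi_j/\sqrt\kappa,\qquad K_{jl}=\langle a_j,a_l\rangle .$$

The information in these scores will be measured by

$$\kappa_r(t)=\sum_{m\ge r}\frac{(E\xi_1^{2m})^2}{(2m)!}\,t^{2m}.$$

For Gaussian effects, $\kappa_1(t)=(1-t^2)^{-1/2}-1$ and $\kappa_2(t)=\kappa_1(t)-t^2/2$.

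### 4.2. *The Gaussian model*

Put $T_j=q^{-1/2}\sum_k\{a_j(u_k)-Ea_j(u_k)\}$ and, for $\lambda>0$,

$$Q(d\rho)\propto\exp\Big\{\sqrt\lambda\,\theta^TT-\frac\lambda2\theta^TK\theta\Big\}\prod_j\pi(d\rho_j).\tag{2}$$

This would be the exact posterior if the observation were

$$T^*=\sqrt\lambda K\theta+K^{1/2}Z,\qquad Z\sim\mathcal N(0,I_p)\ \text{independent of }\rho .$$

The vector $T$ requires one pass over the marginal correlations. Its centring constants are prior predictive means, which can be simulated.

## 5. THEORETICAL JUSTIFICATION

### 5.1. *Conditions and main theorem*

Limits are taken as $n,p\to\infty$. The integer $r$ and the law of $\xi_1$ are fixed, and other quantities may depend on $n$ unless stated otherwise. Positive constants $c,C$ depend on neither $n$ nor $M$, while $C_M$ may depend on $M$. We use the following conditions.

**(C1)** $0<g\le g_0$ and $E\exp(g_1\xi_1^2/2)<\infty$, for constants $g_1>g_0$.

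**(C2)** $\omega_k\le C\bar\omega$ and $p\bar\omega\bar\rho\le C$.

**(C3)** $p^{-2}\sum_{j,l}c_{jl}^2\to0$.

**(C4)** $n^{2r-2}\log(2+g^{1-r})=o(h)$, where $h=p$ under (P1) and $h=H\log(p/H)$ under (P2).

Condition (C1) allows any $g_0<1$ for Gaussian effects and any finite $g_0$ for bounded effects. Condition (C2) expresses sparsity. Under either prior it implies that $\omega_k\rho_j\to0$ uniformly. Condition (C3) asks only that two predictors chosen at random be nearly uncorrelated, and it permits duplicated columns. Condition (C4) always holds for $r=1$.

Throughout, $M\to\infty$ sufficiently slowly. The proofs multiply constants $C_M$ by finitely many null sequences that involve neither $M$ nor $q$, and any $M\to\infty$ for which these products vanish will do. If $g\to0$, one may instead take $M=r$.

**Theorem 1.** *Assume (P1), (C1)–(C4) and $q\bar\omega^2\kappa_r(g)\to\lambda\in(0,\infty)$. Then*

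$$E\,\mathrm{KL}(\pi_U\,\|\,Q)=o(p),\qquad I(\rho;U)=I(\rho;T^*)+o(p).$$

*If also $\pi$ has density $e^{-\phi}$ on an interval, with $\phi''\ge c$, then $Q$ is strongly log-concave and*

$$\frac1p\sum_jE\,\big|\pi_U(\rho_j>1)-Q(\rho_j>1)\big|\to0 .$$

The last assertion covers the Gamma prior of shape 1.2 chosen by RBR, truncated at any fixed level.

The error $o(p)$ should be compared with $I(\rho;U)$, the mean relative entropy of the posterior from the prior. This is of order $p$ whenever $\sum K_{jl}^2=O(p)$, because a fixed fraction of the $T_j^*$ then have correlation with $\rho_j$ bounded away from zero.

The proof rests on three lemmas.

### 5.2. *Harmonic estimates*

Let $\Pi_m$ be the projection onto harmonics of degree at least $2m$, and let $\chi_m(t)=\sum_{i\ge m}t^{2i}/(2i)!$. Let $e_\mu$ be the density of the direction of a $\mathcal N(\mu,I_N)$ vector.

**Lemma 1.** *Assume (C1).*

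*(a) If a signed measure $\zeta$ is invariant under $\mu\mapsto-\mu$ and $\int e^{|\mu|^2/2}d|\zeta|<\infty$, then for every $m\ge1$,*

$$\Big\|\Pi_m\int e_\mu\,\zeta(d\mu)\Big\|^2\le\iint\chi_m(\mu^T\mu')\,\zeta(d\mu)\,\zeta(d\mu').$$

*(b) We have $\kappa\sim\kappa_r(g)\asymp g^{2r}$, $\ \|\Pi_rf_{\{j\}}-\psi_j\|^2=o(\kappa)$ and $\int a_j^8\,d\nu\le C_M$.*

*(c) Uniformly in $j,l$, we have $|K_{jl}|\le C(c_{jl}^2+1/n)^r$ and $K_{jl}=\kappa_r(gc_{jl})/\kappa_r(g)+o(1)$.*

*(d) If $j\notin A$, then $|\langle\psi_j,f_A\rangle|\le C^{|A|+1}\kappa\,c_*^{2r}$.*

*Proof.* (a) For standard normal $y\in\mathbb R^N$, the function $e_\mu$ is the conditional expectation of $\exp(\mu^Ty-|\mu|^2/2)$ given $y/|y|$. The Hermite components of degree $i$ of two such exponentials have inner product $(\mu^T\mu')^i/i!$. Odd components vanish on integration against $\zeta$. Since $|y|$ is independent of $y/|y|$, conditioning maps components of degree below $2m$ to polynomials of degree below $2m$, which $\Pi_m$ removes. Both conditioning and $\Pi_m$ are contractions, and (a) follows.

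(b) The polynomial $|y|^{2m}P_{2m}(x_j^Ty/|y|)$ is harmonic, so its mean under any isotropic normal law is its value at the centre. Writing $|y|^{-2m}=\Gamma(m)^{-1}\int_0^\infty s^{m-1}e^{-s|y|^2}ds$ and completing the square gives

$$\beta_m=\frac{g^m}{\Gamma(m)}\,E\Big[\xi_1^{2m}\int_0^\infty s^{m-1}(1+2s)^{-N/2-2m}e^{-sg\xi_1^2/(1+2s)}\,ds\Big].$$

Rescale $s$ by $N$ and apply dominated convergence. For fixed $m$ this gives $\beta_m\sim g^mN^{-m}E\xi_1^{2m}$, and hence

$$\|f_{j,m}\|^2=d_m\beta_m^2\sim g^{2m}(E\xi_1^{2m})^2/(2m)!.$$

For $m\ge r$, part (a) gives the tail bound

$$\|\Pi_mf_{\{j\}}\|^2\le\kappa_m(g)\le(g/g_0)^{2r}\kappa_m(g_0).$$

Moreover $1+\kappa_1(g_0)=E\cosh(g_0\xi_1\xi_2)<\infty$ by (C1), so $\kappa_m(g_0)\to0$ as $m\to\infty$. This proves the first two claims.

For the third, $a_j$ is a polynomial of unit norm and degree at most $2M$ in $\sqrt Nx_j^Tu$. The moments of this variable converge to those of a standard normal. The coefficients of $a_j$, and therefore its eighth moment, are bounded in terms of $M$.

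(c) The addition formula gives $K_{jl}=\kappa^{-1}\sum_{m=r}^M\|f_{j,m}\|^2P_{2m}(c_{jl})$. Laplace's formula states that

$$P_{2m}(t)=E\big(t+\mathrm i\sqrt{1-t^2}\,\Theta\big)^{2m},$$

where $\Theta$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. Thus $P_{2m}(t)\to t^{2m}$ uniformly on $[-1,1]$ for fixed $m$. The number in brackets has modulus at most one, so also

$$|P_{2m}(t)|\le E(t^2+\Theta^2)^r\le C(t^2+1/n)^r\qquad(m\ge r).\tag{3}$$

With the tail bound in (b), this proves (c).

(d) Let $\mathrm{pr}_A$ be the projection onto the span of the columns of $X_A$. For $j\notin A$,

$$|\mathrm{pr}_Ax_j|\le2|A|c_*.\tag{4}$$

This is trivial if $|A|c_*>1/2$. Otherwise $X_A^TX_A$ has least eigenvalue at least $1/2$, so $|\mathrm{pr}_Ax_j|^2\le2|A|c_*^2$.

The density $e_\mu(u)$ depends on $u$ only through $\mu^Tu$. For nonzero $\mu$ in the span, the addition formula, Cauchy–Schwarz and (a) with $\zeta=(\delta_\mu+\delta_{-\mu})/2$ give

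$$|\langle\psi_j,e_\mu\rangle|\le\max_{m\ge r}\big|P_{2m}(x_j^T\mu/|\mu|)\big|\ \sqrt\kappa\ \chi_r(|\mu|^2)^{1/2}.$$

Apply (3), (4) and the bound $\chi_r(|\mu_A|^2)^{1/2}\le(g/g_0)^re^{g_0|\xi_A|^2/2}$, and average over $\xi_A$. □

### 5.3. *Linearising the likelihood*

Put $L=\bar\omega\sum_j\theta_j\psi_j$ and $V=E\|L\|^2=pv\bar\omega^2\kappa$. Write

$$f_\rho=Ef_\rho+\Lambda+L+R,\tag{5}$$

where $\Lambda$ is the part of $f_\rho-Ef_\rho$ of degree below $2r$ and $R$ is the remainder.

Let $\mathcal R$ be the whole support of $\rho$ under (P1), and the set $\{\sum_j\eta_j\le2H\}$ under (P2). It has probability tending to one, and $\bar\omega\sum_j\rho_j\le C$ on it.

**Lemma 2.** *Assume (P1) or (P2), and (C1)–(C3). Then*

$$E\|f_\rho-1\|^2\to0,\qquad E\|R\|^2=o(V),\qquad E\|\Lambda\|^2\le Cg^{2-2r}V.$$

*If $c_*\to0$, then uniformly in $j$ and $\rho\in\mathcal R$, with $\partial_j=\partial/\partial\rho_j$,*

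$$\|f_\rho-1\|\to0,\qquad \|\Pi_r\partial_jf_\rho-\bar\omega\psi_j\|=o(\bar\omega\sqrt\kappa).$$

*Proof.* The density $f_\rho$ is affine in each $\rho_j$, and

$$\partial_jf_\rho=\bar\omega\,E^*(f_{\gamma\cup\{j\}}-f_\gamma\mid\rho).\tag{6}$$

Under $E^*$, the row effect has its size-biased law, still bounded by $C\bar\omega$, and $\gamma$ is drawn from the predictors other than $j$. The Efron–Stein inequality, applied for each $u$, gives

$$E\|R\|^2\le v\sum_jE\|\Pi_r\partial_jf_\rho-\bar\omega\psi_j\|^2 .$$

Let $j$ be uniformly distributed. By Lemma 1(b), the bound on $R$ follows from

$$E\big\|\Pi_rE^*(f_{\gamma\cup\{j\}}-f_\gamma-f_{\{j\}}\mid\rho,j)\big\|^2=o(g^{2r}).\tag{7}$$

Take copies $(\gamma,\xi)$ and $(\gamma',\xi')$ under $E^*$, independent given $(\rho,j)$. Let $A$ range over $\gamma\cup\{j\}$, $\gamma$, $\{j\}$, with signs $s_A=+1,-1,-1$. Define $A'$ likewise from $\gamma'$. By Lemma 1(a), the left side of (7), divided by $g^{2r}$, is at most the expectation of

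$$\sum_{A,A'}s_As_{A'}\,g^{-2r}\chi_r(\mu_A^T\mu'_{A'}).\tag{8}$$

We first show that (8) is uniformly integrable. For each constant $B\ge1$, independence of the propensities and (C2) give

$$EB^{|\gamma|+|\gamma'|}\le(1+C_B\bar\omega\bar\rho)^p=O(1).$$

Each term of (8) is bounded in modulus by $g_0^{-2r}\exp\{g_0(|\xi_A|^2+|\xi'_{A'}|^2)/2\}$. By (C1) and the last display, this has a bounded moment of order $g_1/g_0>1$.

Next, $E|\gamma\cap\gamma'|\le Cp\bar\omega^2E\rho_1^2\to0$. The expected sum of squared correlations between distinct members of $\gamma\cup\gamma'\cup\{j\}$ is at most $Cp^{-2}\sum_{i,l}c_{il}^2\to0$. Thus, in probability, these sets have bounded size, $\gamma$ and $\gamma'$ are disjoint, and the Gram matrix of the union tends to the identity. Consequently

$$g^{-1}\mu_A^T\mu'_{A'}=\xi_j\xi_j'\,1\{j\in A\cap A'\}+o_P(1).$$

The functions $t\mapsto g^{-2r}\chi_r(gt)$, for $g\le g_0$, vanish at zero and are equicontinuous on bounded sets. The four terms with $j\in A\cap A'$ have signs summing to zero. So (8) tends to zero in probability, and (7) follows.

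By the same argument with the original law of the row effects,

$$E\|f_\rho-1\|^2\le E\chi_1(\mu_\gamma^T\mu'_{\gamma'})\to0 .$$

The domination above with $r=1$ gives $E\|\partial_jf_\rho\|^2\le C\bar\omega^2g^2$, and Efron–Stein then gives the bound on $\Lambda$.

Finally, suppose $c_*\to0$, and fix any sequence of pairs $(\rho,j)$ with $\rho\in\mathcal R$. Conditionally on these, the exponential moments of $|\gamma|$ are bounded, $E|\gamma\cap\gamma'|\le C\bar\omega\max_l\rho_l\to0$, and the Gram matrix tends to the identity. The argument applies unchanged and gives the uniform statements. □

### 5.4. *The information in one further response*

**Lemma 3.** *Assume (P1) or (P2), and (C1)–(C4). There is a discrete function $W$ of $\rho$, of entropy $o(h)$, with the following property. Let $\mathcal G$ be a $\sigma$-field for which $W$ is measurable, and let $u$ have density $f_\rho$ given $\rho$ and $\mathcal G$. Then, uniformly in $\mathcal G$,*

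$$I(\rho;u\mid\mathcal G)\le\tfrac12E\|L-E(L\mid\mathcal G)\|^2+o(V).$$

*Proof.* The function $\Lambda$ lies in the space of even harmonics of degree at most $2r-2$, which has dimension $D\le n^{2r-2}$. Let $W$ record its orthonormal coordinates, rounded to multiples of $\varepsilon\sqrt{V/D}$.

An integer variable with second moment $s$ has entropy at most $C\log(2+s)$. By Lemma 2 and concavity, the entropy of $W$ is at most $CD\log(2+g^{1-r}/\varepsilon)$. By (C4), this is $o(h)$ if $\varepsilon\to0$ slowly enough.

Under (P2), let $W$ also record whether $\rho\in\mathcal R$ and, if not, the whole of $\rho$. The negative log prior probability of $\rho$ is at most $\log(p/H)\sum_j\eta_j+2H$, which has root mean square $O(h)$. Since $\Pr(\rho\notin\mathcal R)\to0$, the extra entropy is $o(h)$.

Put $\bar f=E(f_\rho\mid\mathcal G)$ and $\tilde L=L-E(L\mid\mathcal G)$. By (5) and Lemma 2,

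$$E\|f_\rho-\bar f-\tilde L\|^2\le2\varepsilon^2V+2E\|R\|^2=o(V).$$

Off $\mathcal R$ we have $\bar f=f_\rho$. On $\mathcal R$ we have $f_\rho\ge\Pr(\gamma=\emptyset\mid\rho)\ge c$, and hence $\bar f\ge c$. So $w=1_{\mathcal R}/\min(f_\rho,\bar f)$ is bounded. Taylor's theorem for $x\log x$ gives

$$I(\rho;u\mid\mathcal G)=E\int f_\rho\log\frac{f_\rho}{\bar f}\,d\nu\le\frac12E\int w(f_\rho-\bar f)^2d\nu=\frac12E\int w\tilde L^2d\nu+o(V).$$

It remains to remove $w$. Under either prior $E\theta_1^4\le Cpv^2$, so Lemma 1(b) gives

$$E\int L^4d\nu\le3v^2\bar\omega^4\int\Big(\sum_j\psi_j^2\Big)^2d\nu+\bar\omega^4E\theta_1^4\sum_j\int\psi_j^4\,d\nu\le C_MV^2 .$$

Also $(w-1)_+\le C(|f_\rho-1|+|\bar f-1|)$. By the Cauchy–Schwarz and Jensen inequalities,

$$E\int(w-1)_+\tilde L^2d\nu\le C_MV\big(E\|f_\rho-1\|^2\big)^{1/2}=o(V).\qquad\square$$

### 5.5. *Proof of Theorem 1*

The assumptions give $qV=O(p)$ and $q\ge cp^2$. We bound the two terms in

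$$E\,\mathrm{KL}(\pi_U\|Q)=I(\rho;U)-E\log\frac{dQ}{d\pi^{\otimes p}}(\rho).\tag{9}$$

*Step 1: an upper bound on the information.* Introduce observations $G_k=\sqrt{\lambda/q}\,K^{1/2}\theta+Z_k$, for $k\le q$, with independent standard normal noise. Together they carry information $I(\rho;T^*)$. We replace the $u_k$ by the $G_k$ one at a time. Put

$$\mathcal G_k=\sigma(W,u_1,\dots,u_{k-1},G_{k+1},\dots,G_q),\qquad S=\sqrt{\lambda/q}\,K^{1/2}\{\theta-E(\theta\mid\mathcal G_k)\}.$$

Since $\lambda/q\sim\bar\omega^2\kappa$, we have $E|S|^2=E\|L-E(L\mid\mathcal G_k)\|^2+o(V)$. By Lemma 1(c) and (C3), $|S|^2\le Cp^{-2}\sum|K_{jl}|\to0$ uniformly.

Let $S'$ be an independent copy of $S$ given $\mathcal G_k$. Bounding relative entropy by the $\chi^2$ divergence gives

$$
\begin{aligned}
I(\rho;G_k\mid\mathcal G_k)&=\tfrac12E|S|^2-E\,\mathrm{KL}\big(\mathrm{Law}(S+Z_k\mid\mathcal G_k)\,\|\,\mathcal N(0,I_p)\big)\\
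&\ge\tfrac12E|S|^2-E\big(e^{S^TS'}-1\big).
\end{aligned}
$$

Because $ES^TS'=0$, the last expectation is at most $E(S^TS')^2=o(V)$. Lemma 3 therefore yields $I(\rho;u_k\mid\mathcal G_k)\le I(\rho;G_k\mid\mathcal G_k)+o(V)$, uniformly in $k$. Summing over $k$ with the chain rule, and using the entropy bound on $W$,

$$I(\rho;U)\le I(\rho;W,G_1,\dots,G_q)+o(qV)\le I(\rho;T^*)+o(p).\tag{10}$$

*Step 2: Gaussian approximation of the scores.* We construct a standard normal $Z$, independent of $\rho$, such that

$$E\big|T-E(T\mid\rho)-K^{1/2}Z\big|^2=o(p).\tag{11}$$

We use Theorem 1.1 of Zhai (2018). For $q$ i.i.d. centred vectors in $\mathbb R^p$ of norm at most $B$, their sum divided by $\sqrt q$ is within quadratic Wasserstein distance $5\sqrt p\,B(1+\log q)/\sqrt q$ of the centred normal law with the same covariance.

Let $a=(a_j)$ and $\tilde a=a\,1\{|a|\le p^{3/4}\}$. Replacing $a$ by $\tilde a$ changes $T-E(T\mid\rho)$ in mean square by at most

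$$E\int|a-\tilde a|^2f_\rho\,d\nu\le p^{-3/2}E\int|a|^4f_\rho\,d\nu\le C_Mp^{1/2}.$$

Apply Zhai's bound to the centred $\tilde a(u_k)$, conditionally on $\rho$. Since $q\ge cp^2$, the distance is $O(p^{1/4}\log p)=o(\sqrt p)$.

To compare the resulting normal law with $\mathcal N(0,K)$, put $m=\int\tilde af_\rho\,d\nu$. The two laws are those of the integrals of $(\tilde a-m)\sqrt{f_\rho}$ and of $a$ against a common white noise on $L^2(\nu)$. Their squared distance is thus at most

$$3\int|a-\tilde a|^2f_\rho\,d\nu+3|m|^2+3\int|a|^2|f_\rho-1|\,d\nu .$$

Here $|m|^2\le2\int|a-\tilde a|^2f_\rho\,d\nu+2p\|f_\rho-1\|^2$, and the last integral is at most $C_Mp\|f_\rho-1\|$. The expectation is $o(p)$ by Lemma 2, which proves (11).

Since $\Lambda$ is orthogonal to the scores, $E(T_j\mid\rho)=\sqrt q\,\langle a_j,L+R\rangle$. The contribution of $L$ is $\sqrt{q\bar\omega^2\kappa}\,(K\theta)_j$. As $K$ is the Gram matrix of the $a_j$, the contribution of $R$ is a vector $K^{1/2}b_0$ with $|b_0|^2\le q\|R\|^2$. Using $E\theta^TK\theta=vp$ and Lemma 2, we obtain

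$$T=K^{1/2}(z+b)+e,\qquad z=\sqrt\lambda K^{1/2}\theta+Z,\qquad E|b|^2+E|e|^2=o(p).\tag{12}$$

In this coupling $T^*=K^{1/2}z$.

*Step 3: the normalising constant.* Let $\Psi(T)$ be the logarithm of the normalising constant in (2). It is convex and $C\sqrt p$-Lipschitz. The function $\Phi(z)=\Psi(K^{1/2}z)$ satisfies

$$-\lambda vp/2\le\Phi(z)\le|z|^2/2,$$

by Jensen's inequality and by completing the square. For $0<\varepsilon<1$, convexity gives

$$\Phi(z+b)\le(1-\varepsilon)\Phi(z)+\varepsilon\Phi(z+b/\varepsilon)\le\Phi(z)+\varepsilon(\lambda vp/2+|z|^2)+|b|^2/\varepsilon .$$

Since $E|z|^2=O(p)$ and $\varepsilon$ is arbitrary, (12) implies $E\Psi(T)\le E\Psi(T^*)+o(p)$. By Cauchy–Schwarz, it also implies $E\theta^T(T-T^*)=o(p)$. With $T^*$ in place of $T$, the law (2) is the exact posterior. Hence

$$E\log\frac{dQ}{d\pi^{\otimes p}}(\rho)\ge I(\rho;T^*)-o(p).$$

Combined with (9), (10) and the nonnegativity of relative entropy, this proves the first two assertions.

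*Step 4: tail probabilities.* If $\phi''\ge c$, the negative log density of $Q$ has Hessian at least $cI_p$ on a convex set. For such laws, Talagrand's inequality bounds the squared quadratic Wasserstein distance by $2\,\mathrm{KL}/c$ (Bobkov and Ledoux, 2000). We can therefore couple $\rho\sim\pi_U$ and $\rho'\sim Q$ with $E|\rho-\rho'|^2=o(p)$.

The average in the theorem is then at most

$$\pi([1-\varepsilon,1+\varepsilon])+\frac{E|\rho-\rho'|^2}{p\varepsilon^2}.$$

Let $n\to\infty$ and then $\varepsilon\to0$. □

## 6. RESULTS ON THE NUMBER OF RESPONSES

### 6.1. *Transitions at even powers of the sample size*

For weakly correlated designs, each score responds mainly to its own predictor.

**Lemma 4.** *Assume (P1) or (P2), (C1), (C2) and $c_*\to0$. Uniformly in $j$ and $\rho\in\mathcal R$,*

$$\frac{\langle\psi_j,f_\rho\rangle}{\bar\omega\kappa}=\rho_j\{1+o(1)\}+F_j(\rho),$$

*where $F_j$ is free of $\rho_j$, is affine in each other coordinate, and satisfies $|\partial_lF_j|\le Cc_*^{2r}$.*

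*Proof.* Let $F_j$ be the left side with $\rho_j$ set to zero. The slope in $\rho_j$ is $1+o(1)$ by Lemma 2. When $\rho_j=0$, no active set contains $j$. Equation (6) and Lemma 1(d) then give $|\partial_lF_j|\le c_*^{2r}E^*(C^{|\gamma|+2}\mid\rho)\le Cc_*^{2r}$. □

Consider the scalar observation $\sqrt\lambda\,\theta_1+Z_1$, with $Z_1$ standard normal. Let $i(\lambda)$ be its mutual information with $\rho_1$, and $\mathrm{mmse}(\lambda)$ the expected posterior variance. Set $\mathrm{mmse}(\infty)=0$, and define

$$Q_j(d\rho_j)\propto\exp\big(\sqrt\lambda\,\theta_jT_j-\lambda\theta_j^2/2\big)\,\pi(d\rho_j).$$

**Theorem 2.** *Assume (P1), (C1), (C2), (C4) and $pc_*^{4r}\to0$. If $q\bar\omega^2\kappa_r(g)\to\lambda\in[0,\infty]$, then*

$$\frac1p\sum_jE\,\mathrm{Var}(\rho_j\mid U)\to\mathrm{mmse}(\lambda).$$

*If $0<\lambda<\infty$, then also $I(\rho;U)/p\to i(\lambda)$ and $E\,\mathrm{KL}(\pi_U\,\|\bigotimes_jQ_j)=o(p)$.*

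*Proof.* Let $0<\lambda<\infty$. Condition (C3) holds because $c_*\to0$. Lemma 4 and Efron–Stein give $\mathrm{Var}\,F_j\le Cpc_*^{4r}\to0$. With (11), this yields

$$E\big|T-\sqrt\lambda\,\theta-K^{1/2}Z\big|^2=o(p).\tag{13}$$

Each coordinate of $K^{1/2}Z$ is standard normal and independent of $\rho$. Since $\log(dQ_j/d\pi)$ is Lipschitz in $T_j$,

$$\sum_jE\log\frac{dQ_j}{d\pi}(\rho_j)=p\,i(\lambda)+o(p).$$

Independence of the propensities and $K_{jj}=1$ give

$$I(\rho;T^*)\le\sum_jI(\rho_j;T^*\mid\rho_{-j})=p\,i(\lambda).$$

Now use (10), and (9) with $\bigotimes_jQ_j$ in place of $Q$. This proves the last two claims.

Relative entropy from a product law is at least the sum of the marginal relative entropies. By Pinsker's inequality, the marginal posteriors are therefore close to the $Q_j$ in total variation, on average over $j$. The mean of $Q_j$ is a bounded Lipschitz function of $T_j$, so (13) gives the limit of the risk. The cases $\lambda=0$ and $\lambda=\infty$ follow because the risk is nonincreasing in $q$. □

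Suppose the raw predictors have i.i.d. entries from a fixed, bounded, nondegenerate law, and $\log p=o(n)$. Hoeffding's inequality gives $c_*^2=O(n^{-1}\log p)$ with probability tending to one. Theorem 2 then applies whenever

$$n^{2r-2}\log(2+g^{1-r})\ll p\ll(n/\log n)^{2r}.$$

For $g\to0$, the statistic $T_j$ is built from the single polynomial $P_{2r}$. It measures the excess variance of the correlations $x_j^Tu_k$ when $r=1$, and is a kurtosis-type statistic when $r=2$. The boundary cases $p\asymp n^{2r}$ remain covered by Theorem 1.

### 6.2. *Rare hot spots*

Under (P2), let $\delta=\bar\omega\Delta$ be the additional fraction of responses that a hot spot influences. Define

$$q^*=\frac{2\log(p/H)}{\delta^2\,\kappa_r(g)}.$$

**Theorem 3.** *Assume (P2), (C1), (C2), (C4) and $Hc_*^{4r}\log^2p\to0$. For each fixed $\varepsilon\in(0,1)$,*

$$\frac1H\,E\sum_j\eta_j\Pr(\eta_j=1\mid U)\ \to\ \begin{cases}0&\text{if } q\le(1-\varepsilon)q^*,\\ 1&\text{if } q\ge(1+\varepsilon)q^*.\end{cases}$$

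*In the first case, every rule that selects $O(H)$ predictors finds $o(H)$ hot spots in expectation. In the second, thresholding a statistic of each predictor's marginal correlations makes $o(H)$ errors in expectation.*

For the random designs above, the conditions place $H$ between $n^{2r-2}$ and $n^{2r}$, with margins logarithmic in $p$ and $1/g$.

*Proof.* Put $\tau=\delta\sqrt\kappa$. Then $\tau\le C/H$, $V\sim H\tau^2$ and $q^*V/2\sim h$.

*Concentration.* Let $J$ be a function of $\eta$ that is $\ell$-Lipschitz in Hamming distance, with $\ell=Cc_*^{2r}$. Its Doob martingale has increments bounded by $\ell$ and total conditional variance at most $H\ell^2$. Freedman's (1975) inequality gives

$$\Pr(|J-EJ|>t)\le2\exp\{-t^2/(2H\ell^2+\ell t)\}.$$

For any $p$ such functions, a union bound and integration give

$$E\max_j|J_j-EJ_j|^2\le C(H\ell^2\log p+\ell^2\log^2p)\to0.\tag{14}$$

The set $\mathcal R$ is closed under removal of hot spots. By Lemma 4, $F_j/\Delta$ is therefore $\ell$-Lipschitz on $\mathcal R$, and it has an $\ell$-Lipschitz extension to $\{0,1\}^p$. By (14) and $\rho_0\le C\Delta$, there are constants $t_j$ and an event $\mathcal R'\subseteq\mathcal R$ of probability tending to one on which

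$$\langle a_j,f_\rho\rangle=t_j+\tau\{\eta_j+o(1)\}\quad\text{uniformly in } j .$$

The $t_j$ depend only on the design and the prior.

*Above the threshold.* Condition on $\rho\in\mathcal R'$. The variable $a_j(u)-t_j$ has mean $\tau\{\eta_j+o(1)\}$. By Lemmas 1(b) and 2, its second moment is $1+o(1)$ and its third absolute moment is at most $C_M$. Define

$$S_j=\sum_k\varphi\big(\tau\{a_j(u_k)-t_j\}\big),\qquad \varphi(x)=\log(1+x+x^2/2).$$

Select $j$ when $S_j>(1-\varepsilon')q\tau^2$, where $\varepsilon'>0$ satisfies $(1-2\varepsilon')(1+\varepsilon)>1$.

If $\eta_j=0$, then $E(e^{S_j}\mid\rho)=\{1+\tau^2/2+o(\tau^2)\}^q$. By Markov's inequality, the selection probability is at most

$$\exp\{-(1/2-\varepsilon'-o(1))\,q\tau^2\}=o(H/p).$$

If $\eta_j=1$, use $|\varphi(x)-x|\le C|x|^3$ and $|\varphi(x)|\le|x|$. These show that $S_j$ has mean $q\tau^2\{1+o(1)\}$ and variance $O(q\tau^2)$. As $q\tau^2\to\infty$, predictor $j$ is selected with probability tending to one.

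Return the empty set if more than $2H$ predictors are selected, an event of probability $o(1)$. The number of errors is then always at most $2H+\sum_j\eta_j$, so the exceptional events contribute $o(H)$ to its mean. The expected number of errors is thus $o(H)$.

Write $m_j=\Pr(\eta_j=1\mid U)$. The posterior mean minimises squared error, so $H-E\,m^T\eta=E|\eta-m|^2=o(H)$, as required.

*Below the threshold.* Fix $\varepsilon_1>0$ and extend the sample to $q_1=\lceil(1+\varepsilon_1)q^*\rceil$ responses. By the preceding part and the coordinatewise Fano inequality, the conditional entropy of $\eta$ given this sample is $o(h)$. Its prior entropy is at least $h$.

Put $B=E\|E(L\mid U)\|^2$, where $U$ still denotes the first $q$ responses. For $k\ge q$,

$$E\|L-E(L\mid W,u_1,\dots,u_k)\|^2\le V-B,$$

and for smaller $k$ the left side is at most $V$. The chain rule and Lemma 3 give

$$h-o(h)\le I(\eta;u_1,\dots,u_{q_1})\le\tfrac12q_1V-\tfrac12(q_1-q)B+o(h).$$

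Since $q_1-q\ge\varepsilon q^*$, this implies $\varepsilon B/V\le\varepsilon_1+o(1)$. As $\varepsilon_1$ is arbitrary, $B=o(H\tau^2)$.

Let $\tilde\eta=\eta-E\eta$. Then

$$B/\tau^2=E\,m^TK\tilde\eta=E\,m^T\eta-H^2/p+E\,m^T(K-I_p)\tilde\eta .$$

By Lemma 1(c), the coordinates of $(K-I_p)\tilde\eta$ are centred $\ell$-Lipschitz functions of $\eta$. Also $E(\sum_jm_j)^2\le H^2+H$. By (14) and Cauchy–Schwarz, the last term is $o(H)$. Hence $E|m|^2=E\,m^T\eta=o(H)$.

Finally, a selected set of size at most $CH$ contains in expectation at most $(CH\,E|m|^2)^{1/2}=o(H)$ hot spots. □

### 6.3. *Stronger Gaussian effects*

For Gaussian effects $\kappa_r(g)$ diverges at $g=1$, and beyond that point the scale of $q$ changes. The next result allows any sequence $g\ge1$, including the unit information choice $g=n$.

**Theorem 4.** *Let $\xi$ be Gaussian and $g\ge1$. Assume (P1), (C2), $p\bar\omega\ge c$ and $c_*\log p\to0$. For fixed $\varepsilon\in(0,1)$, the average risk $p^{-1}\sum_jE\,\mathrm{Var}(\rho_j\mid U)$ tends to $v$ if $q\le p^{1+1/g-\varepsilon}$, and to zero if $q\ge p^{1+1/g+\varepsilon}$.*

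*Proof.* We may take $\sigma_k=1$, so that $y\sim\mathcal N(0,I_N+g\,\mathrm{pr}_\gamma)$ given $\gamma$.

For the lower bound, reveal all the $y_k$, $\omega_k$ and $\gamma_k\setminus\{j\}$. The last two families are independent of $\rho_j$. Given them, the law of $y_k$ depends on $\rho_j$ through at most one coordinate. Its likelihood ratio against $\rho_j=0$ is $1+\omega_k\rho_j(B-1)$, where $B$ is the density ratio of $\mathcal N(0,1+g)$ to $\mathcal N(0,1)$.

For $\beta=1+(1-\varepsilon/2)/g\in[1,2]$, a Gaussian integral under $\mathcal N(0,1)$ gives

$$EB^\beta=(1+g)^{(1-\beta)/2}(\varepsilon/2)^{-1/2}\le C .$$

Since $(\sqrt{1+x}-1)^2\le|x|^\beta$, the squared Hellinger distance from the law with $\rho_j=0$ is at most $Cqp^{-\beta}\le Cp^{-\varepsilon/2}$. The risk therefore tends to $v$.

For the upper bound, let $y_\perp$ be the component of $y$ orthogonal to $x_j$. Consider the event

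$$\mathcal E_j=\{N(x_j^Ty)^2>t^2|y_\perp|^2\},\qquad t^2=2(1+1/g+\varepsilon)(1+4gc_*^2\log^2p)\log p,$$

which depends only on the direction of $y$. Given $\rho$, active sets larger than $\log p$ have probability smaller than every power of $p$, and we discard them. The remaining sets have linearly independent columns. Also $N/\log p\to\infty$, so a $\chi^2_{N-1}$ variable equals $N\{1+o(1)\}$ outside an event of probability $p^{-10}$.

If $j\notin\gamma$, then $x_j^Ty$ has variance at most $1+4gc_*^2\log^2p$ by (4), and $|y_\perp|^2$ stochastically dominates $\chi^2_{N-1}$. Hence

$$\Pr(\mathcal E_j\mid\gamma)\le p^{-1-1/g-\varepsilon+o(1)}.$$

If $j\in\gamma$, then $x_j^Ty\sim\mathcal N(0,1+g)$ is independent of $|y_\perp|^2\sim(1+g)\chi^2_{|\gamma|-1}+\chi^2_{N-|\gamma|}$. So $\Pr(\mathcal E_j\mid\gamma)=w_{|\gamma|}$ for a nonincreasing sequence $(w_i)$, with

$$w_1=p^{-1/g-\varepsilon/(1+g)+o(1)}\ge p^{-1/g-\varepsilon/2+o(1)} .$$

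It follows that $\Pr(\mathcal E_j\mid\rho)=\bar\omega\rho_jE^*(w_{1+|\gamma|}\mid\rho)+o(\bar\omega w_1)$, where $w_i=0$ for discarded sizes.

By Poisson approximation and the law of large numbers, the law of $|\gamma|$ in this expectation is within total variation $o_P(1)$ of a mixed Poisson law that is free of $\rho$. That law has mass at least $c$ at zero. Thus

$$\Pr(\mathcal E_j\mid\rho)=\bar\omega\bar w\{\rho_j+o_P(1)\}$$

for a deterministic $\bar w\asymp w_1$. Since $q\bar\omega\bar w\to\infty$, the number of responses in $\mathcal E_j$, divided by $q\bar\omega\bar w$, is consistent for $\rho_j$, uniformly in $j$. Truncating it to the range of $\pi$ gives vanishing mean squared error. □

## 7. DISCUSSION

Under the stated conditions, responses can make up for subjects even when no single response can be told apart from noise. As an illustration of scale, take $H=20$ hot spots among $p=10^4$ markers, each influencing an additional 5% of the transcripts through Gaussian effects with $g=0.8$. With $r=1$, the asymptotic formula gives $q^*\approx7{,}500$.

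Three consequences bear on practice in the weak-effect regime. First, the limiting information involves the row effects only through their mean. Second, LD enters through $\kappa_r(gc_{jl})/\kappa_r(g)\le c_{jl}^{2r}$, so the scores of linked markers are less correlated than the markers themselves. Third, under Theorem 1 with a truncated Gamma prior of shape above one, all but a vanishing fraction of the hot spot probabilities can be approximated from a log-concave density in $p$ dimensions. No sampling of the $pq$ indicators is needed.

The results are averages under a correctly specified model with known $g$, and they give no guarantee for a particular marker. They assume that responses are independent given the propensities, whereas residual correlation between transcripts is a recognised source of false hot spots. Extensions to correlated responses, and to responses with a growing number of active predictors, remain open. So does the exact limiting posterior for Gaussian effects with $g\ge1$, for which Theorem 4 gives only the critical exponent.

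## REFERENCES

Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* **10**, 1028–1052.

Bottolo, L., Petretto, E., Blankenberg, S., Cambien, F., Cook, S. A., Tiret, L. and Richardson, S. (2011). Bayesian detection of expression quantitative trait loci hot spots. *Genetics* **189**, 1449–1459.

Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. Roy. Statist. Soc. B* **73**, 629–662.

Carpentier, A. and Verzelen, N. (2026). The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.

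Chevalier, P., Ferréol, A. and Albera, L. (2006). High-resolution direction finding from higher order statistics: the 2q-MUSIC algorithm. *IEEE Trans. Signal Process.* **54**, 2986–2997.

Fengler, A., Haghighatshoar, S., Jung, P. and Caire, G. (2021). Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Inform. Theory* **67**, 2925–2951.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* **49**, 1029–1054.

Jia, Z. and Xu, S. (2007). Mapping quantitative trait loci for expression abundance. *Genetics* **176**, 611–623.

Kendziorski, C. M., Chen, M., Yuan, M., Lan, H. and Attie, A. D. (2006). Statistical methods for expression quantitative trait loci (eQTL) mapping. *Biometrics* **62**, 19–27.

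Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*.

Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* **26**, 2353–2382.

Pal, P. and Vaidyanathan, P. P. (2015). Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.* **63**, 711–726.

Perry, A., Weed, J., Bandeira, A. S., Rigollet, P. and Singer, A. (2019). The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.* **1**, 497–517.

Ramesh, L., Murthy, C. R. and Tyagi, H. (2019). Sample-measurement tradeoff in support recovery under a subgaussian prior. arXiv:1912.11247.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Richardson, S., Bottolo, L. and Rosenthal, J. S. (2011). Bayesian models for sparse regression analysis of high dimensional data. *Bayesian Statistics 9* (J. M. Bernardo *et al.*, eds.). Oxford University Press.

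Ruffieux, H., Davison, A. C., Hager, J., Inshaw, J., Fairfax, B. P., Richardson, S. and Bottolo, L. (2020). A global-local approach for detecting hotspots in multiple-response regression. *Ann. Appl. Statist.* **14**, 905–928.

Shen, Y. and Deshpande, S. K. (2022). Posterior contraction and uncertainty quantification for the multivariate spike-and-slab LASSO. arXiv:2209.04389.

Yang, Y., Chen, P., Yang, F. and You, C. (2026). Variational Bayes for variable selection with adaptive sharing across populations and responses. arXiv:2610.39677.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170**, 821–845.
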